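# The limit of pointwise accuracy for truncated Wiener filters in scale-free noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kryhin, Mouzykantskii and Sudhir compute the causal Wiener filter for scale-free noise by rescaling the spectra and truncating a Toeplitz system at order $n$. Their filter converges in mean square if the rescaled observation spectrum is continuous and positive and the rescaled cross-spectrum is square-integrable. We determine what these hypotheses guarantee at individual frequencies. The computed response is $o(\sqrt{\log n})$ almost everywhere, and it converges almost everywhere if the coefficients of the exact filter satisfy $\sum|h_k|^2\log k<\infty$. Neither logarithm can be lowered. We show this with scale-free data for which the exact rescaled filter has a uniformly convergent expansion, while the computed response is unbounded at every nonzero frequency. We also find the exact law for every regular logarithmic modulus of continuity of the spectrum. On this scale, almost everywhere convergence is guaranteed for all data precisely when the modulus is $O(1/|\log\delta|)$.

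---

**Introduction.** A forecasting filter is designed to minimize a variance, but it is usually inspected and implemented through its frequency response. Ref. [1] gives an algorithm for this response when the spectra are scale-free. It expands the exact filter in eigenfunctions of the Hilbert transform, and notes that the expansion converges almost everywhere by Carleson's theorem [2]. The algorithm does not return partial sums of that expansion, however. It solves a truncated linear system, whose solution changes in every coefficient as the order grows. For this solution Ref. [1] proves mean-square convergence (Theorem 4 there), and pointwise convergence only for data with absolutely summable coefficients (Theorem 5 there).

The truncated solutions are partial sums of a series of orthogonal polynomials on the unit circle. A sequence $\lambda_k$ is a *Weyl multiplier* for an orthonormal system if $\sum|c_k|^2\lambda_k<\infty$ forces the series with coefficients $c_k$ to converge almost everywhere. The Rademacher–Menshov theorem gives the multiplier $\log^2k$ for every system [3], and Carleson's theorem gives $1$ for a constant weight. Classical extensions of the latter assume Dini continuity of the weight [4]. Denisov recently showed that the multiplier $1$ can fail for a continuous positive weight [5,6]; see also the earlier multilinear example [7] and the account in [8]. To our knowledge, neither the size of this failure nor the regularity that prevents it has been determined.

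We determine both. For continuous positive weights the exact multiplier is $\log k$. If the weight varies by $O(\mu(k))$ over distances $1/k$, with $\mu$ regular in the sense defined below, the exact multiplier is
$$\min\{\mu(k)^2\log^2k,\ \log k\}.$$
The examples that prove sharpness satisfy the hypotheses of Theorems 2 and 4 of Ref. [1], for any prescribed power-law exponents of the observation spectrum.

**The truncated filter as an orthogonal series.** We assume that the transformation of Ref. [1] has been applied. Thus $S_{xy}\in L^2(\mathbb R)$, and
$$w(z)=S_{yy}(\omega),\qquad z=e^{iu}=\frac{1+i\omega}{1-i\omega},$$
is continuous and positive on the unit circle $\mathbb T$. The exact causal filter is
$$h(\omega)=\sum_{k\ge0}h_k\phi_k(\omega)=\frac{F(z)}{\sqrt\pi\,(1-i\omega)},\qquad \phi_k(\omega)=\frac{z^k}{\sqrt\pi\,(1-i\omega)},$$
where $F=\sum h_kz^k$ belongs to the Hardy space $H^2$.

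Replacing $F$ by a polynomial $p$ increases the error variance by $\|F-p\|_w^2/2\pi$, where $\|G\|_w^2=\int|G|^2w\,du/2\pi$. The truncated Toeplitz system consists of the normal equations for minimizing this quantity. Hence
$$h^{(n)}(\omega)=\frac{\Pi_nF(z)}{\sqrt\pi\,(1-i\omega)},\qquad \Pi_nF=\sum_{k\le n}c_k\varphi_k. \tag{1}$$
Here $\Pi_n$ is the $w$-orthogonal projection onto polynomials of degree at most $n$, and $\varphi_k$ are the orthonormal polynomials of $w$ [9].

The tails $\sum_{k>n}|c_k|^2$ and $\sum_{k>n}|h_k|^2$ are squared distances to the same subspace in equivalent norms. Summation by parts therefore gives, for every positive nondecreasing $\lambda_k$,
$$\sum|c_k|^2\lambda_k<\infty\iff\sum|h_k|^2\lambda_k<\infty. \tag{2}$$

**Guarantee at almost every frequency.** Call a positive sequence $\mu(n)$, $n\ge2$, *regular* if it decreases to zero and $\mu(n)\log n$ is nondecreasing. Examples are $(\log n)^{-b}$ with $0<b\le1$. We say that $w$ *has modulus* $\mu$ if
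$$|w(e^{iu})-w(e^{iv})|\le C\mu(n)\quad\text{whenever }|u-v|\le1/n.$$
Define
$$W(n)=\min\{\mu(n)\log n,\ \sqrt{\log n}\,\}. \tag{3}$$
Sums involving $W$ or a logarithm start at index $2$.

**Theorem 1.** *Let $S_{xy}\in L^2(\mathbb R)$, and let $w$ be positive with a regular modulus $\mu$.*

*(i) If $\sum|h_k|^2W(k)^2<\infty$, then $h^{(n)}(\omega)\to h(\omega)$ for almost every $\omega$.*

*(ii) If $W$ is unbounded, then $h^{(n)}(\omega)=o(W(n))$ for almost every $\omega$, whether or not that sum is finite.*

*If $w$ is only assumed continuous and positive, both statements hold with $W(n)=\sqrt{\log n}$.*

In particular, the modulus $1/\log n$ ensures almost everywhere convergence for every $S_{xy}\in L^2(\mathbb R)$. This condition is strictly weaker than Dini continuity. For a merely continuous positive $w$, the condition in (i) reads $\sum\Delta_n/n<\infty$, where $\Delta_n$ is the excess error variance of $h^{(n)}$.

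The proof is in Appendix A. The first entry of (3) comes from a perturbation series, of the kind used for norm estimates in [10], applied to exponentially many truncation orders at once. The second comes from the Kolmogorov–Seliverstov–Plessner argument [3], which needs the following input.

**Proposition.** *If $w$ is continuous and positive, then $\sup_n|\varphi_n(z)|<\infty$ for almost every $z\in\mathbb T$.*

This is a discrete form of the nonlinear Carleson statement treated by Poltoratski for Dirac systems [11], and by Muscalu, Tao and Thiele in a model case [12]. It is auxiliary here, and we claim no priority for it. Lacking a discrete version to quote, we prove it in Appendix B.

**Data that attain the guarantee.** Both parts of Theorem 1 are optimal.

**Theorem 2.** *Let $\mu$ be regular with $W$ unbounded. Let $V$ be positive and nondecreasing with $V=o(W)$, and let $\eta>0$. There is an even positive weight $w$ with modulus $\mu$ and $|w-1|<\eta$, and there are two causal filters $h$, with the following properties. Each has real coefficients and a uniformly convergent series $\sum h_kz^k$. For the data $S_{yy}=w$, $S_{xy}=S_{yy}h$ and every real $\omega\ne0$:*

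*(i) the first filter satisfies $\sum|h_k|^2V(k)^2<\infty$, yet $\limsup_n|h^{(n)}(\omega)|=\infty$;*

*(ii) the second satisfies $\limsup_n|h^{(n)}(\omega)|/V(n)=\infty$.*

The weight is built from small ripples on $J$ adjacent frequency bands, each oscillating faster than the last. This arrangement is that of Refs. [5–7]. In [5], ripples of amplitude $\epsilon$ produce a phase rotation of order $\epsilon^2\log J$. We pair the ripples with a matched filter and solve the truncated system explicitly, up to a negligible error. At the boundary between the ripples that the truncation resolves and those that it does not, the response has a spurious peak of height $\epsilon\log J$. This persists as long as the phase rotation is small, that is, up to $\epsilon\asymp(\log J)^{-1/2}$. Theorem 1 shows that no other construction does better. The details are in Appendix C.

For $\mu(n)=(\log n)^{-b}$ the two theorems give:

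| Regularity of $w$ | Exact Weyl multiplier | Optimal a.e. guarantee for $S_{xy}\in L^2$ |
|---|---|---|
| $b=1$ | $1$ | $h^{(n)}\to h$ |
| $1/2<b<1$ | $(\log k)^{2-2b}$ | $h^{(n)}=o((\log n)^{1-b})$ |
| $0<b\le1/2$, or continuity alone | $\log k$ | $h^{(n)}=o(\sqrt{\log n})$ |

**Scale-free form of the examples.** Choose any exponents $\alpha_y,\beta_y$, and put
$$f(\omega)=(-i\omega)^{\beta_y/2}(1-i\omega)^{(\alpha_y-\beta_y)/2}.$$
With $w$ and $h$ from Theorem 2, define untransformed data by $S_{yy}=w/|f|^2$ and $S_{xy}=S_{yy}fh$. They describe a signal equal to the output of the filter $fh$ plus any process uncorrelated with the observations.

Both spectra are continuous for $\omega\neq0$. The spectrum $S_{yy}$ has the prescribed power-law asymptotics and lies within relative distance $\eta$ of $|f|^{-2}$. The cross-spectrum obeys the bounds of Ref. [1] with $\beta_x=\beta_y/2$ and $\alpha_x=1+\alpha_y/2$, so $2\beta_x-\beta_y<1$ and $2\alpha_x-\alpha_y>1$. With the scaling function $f$, the algorithm returns $fh^{(n)}$. Its error variance converges to the minimum, but its response is unbounded at every nonzero frequency.

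**Conclusion.** Under its stated hypotheses, the mean-square guarantee of Ref. [1] cannot be upgraded to convergence at even one nonzero frequency. The failure is caused by truncating the linear system, since the expansion of the exact filter can converge uniformly. It is also slow. At almost every frequency the response grows more slowly than $\sqrt{\log n}$, and Eq. (3) gives the exact improvement that a regular modulus of continuity provides.

**References**

[1] S. Kryhin, T. Mouzykantskii and V. Sudhir, *Forecasting in the presence of scale-free noise*, arXiv:2601.22294.

[2] L. Carleson, Acta Math. **116**, 135 (1966); R. Hunt, in *Orthogonal Expansions and their Continuous Analogues* (1968), p. 235.

[3] G. Alexits, *Convergence Problems of Orthogonal Series* (Pergamon, 1961).

[4] V. M. Badkov, Math. USSR-Sb. **24**, 223 (1974).

[5] S. A. Denisov, *The strong version of nonlinear Carleson conjecture fails*, arXiv:2605.01658.

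[6] S. A. Denisov, *Pointwise behavior of SU(1,1) nonlinear Fourier transform*, arXiv:2605.25108, Theorem 1.3 and the remark after it.

[7] C. Muscalu, T. Tao and C. Thiele, Math. Res. Lett. **10**, 237 (2003).

[8] R. Bessonov and A. Nicolau, *From local to global asymptotic behaviour of orthogonal polynomials*, arXiv:2606.04640.

[9] B. Simon, *Orthogonal Polynomials on the Unit Circle*, Part 1 (AMS, 2005).

[10] S. Denisov and K. Rush, Constr. Approx. **46**, 285 (2017).

[11] A. Poltoratski, *Pointwise convergence of the non-linear Fourier transform*, arXiv:2103.13349; see also arXiv:2608.24606.

[12] C. Muscalu, T. Tao and C. Thiele, Nonlinearity **16**, 219 (2003).

[13] L. Grafakos, *Classical Fourier Analysis*, 3rd ed. (Springer, 2014), §5.6.

[14] M. Lacey and C. Thiele, Math. Res. Lett. **7**, 361 (2000).

---

## Appendix A: Proof of Theorem 1

Write $\|\cdot\|$ for the norm of $L^2(\mathbb T)$, which is equivalent to $\|\cdot\|_w$. Let $P_+$ be the Riesz projector, let $P_n$ retain the Fourier modes $0,\dots,n$, and put $P_{>n}=P_+-P_n$. Constants in this appendix may depend on $w$ and $\mu$. We use three known facts.

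- *Carleson–Hunt* [2]: $\|\sup_n|P_nG|\|\le C\|G\|$, and $P_nG\to P_+G$ almost everywhere.
- *Jackson*: a real function with modulus $\mu$ is uniformly within $C\mu(m)$ of a real trigonometric polynomial of degree at most $m$.
- *Vector-valued Riesz inequality*: for $r\ge4$, the norm of $P_+$ on $L^2(\mathbb T;\ell^r)$ is at most $Cr$. Indeed, its norm on $L^r(\ell^r)$ is $O(r)$ by the scalar theorem. The vector-valued Calderón–Zygmund theorem [13] then gives weak type $(1,1)$ with constant $O(r)$, and interpolation gives the claim.

**Lemma A.1.** *Let $w$ have a regular modulus $\mu$. For all large $m$, all $N\ge m$, and all $F\in H^2$ with $\Pi_mF=0$,*
$$\Big\|\max_{m\le n\le N}|\Pi_nF|\Big\|\le C\,(1+\mu(m)\log N)\,\|F\|.$$

*Proof.* Apply Jackson's theorem to $1/w$, and then the Fejér–Riesz factorization. We obtain a polynomial $q$ of degree at most $m$, without zeros in the closed disc, such that
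$$w=(1-v)|q|^{-2},\qquad\|v\|_\infty\le C\mu(m),\qquad |q|\asymp1\text{ on }\mathbb T.$$
For $n\ge m$, the orthogonal projection onto polynomials of degree at most $n$ for the weight $|q|^{-2}$ is
$$\Pi^0_nG=qP_+(G/q)-\bar q\,P_{>n}(G/\bar q). \tag{A1}$$
To see this, note that the first term projects onto $H^2$ and the second onto $z^{n+1}\bar qH^2$. The latter space has codimension $n+1$ in $H^2$ and is orthogonal to $1,\dots,z^n$.

For any $G\in H^2$, the definition of $\Pi_n$ gives $\Pi_n^0[(1-v)(G-\Pi_nG)]=0$. Equivalently,
$$\Pi_nG=\Pi_n^0[(1-v)G]+\Pi_n^0[v\,\Pi_nG]. \tag{A2}$$

Let $\mathcal N$ be a set of at most $e^r$ integers, all at least $m$. Regard (A2) as an equation in $L^2(\mathbb T;\ell^r(\mathcal N))$. The first term on the right has norm at most $C\|G\|$, by (A1), Carleson–Hunt and $\|\cdot\|_{\ell^r}\le e\|\cdot\|_{\ell^\infty}$. Since $P_{>n}=z^{n+1}P_+z^{-n-1}$, the map $(G_n)\mapsto(\Pi_n^0[vG_n])$ has norm at most $Cr\mu(m)$. This is at most $1/2$ for $r=c/\mu(m)$, and $r\ge4$ for large $m$. Consequently
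$$\Big\|\max_{n\in\mathcal N}|\Pi_nG|\Big\|\le C\|G\|\quad\text{whenever }|\mathcal N|\le M:=\lfloor e^{c/\mu(m)}\rfloor. \tag{A3}$$

Take $L\le1+\log N/\log M$ with $M^L>N$. Let $n_s$ be $n$ rounded down to $m+M^s\mathbb Z$, so that $n_0=n$ and $n_L=m$. Then
$$\Pi_nF=\sum_{s=1}^L\Pi_{n_{s-1}}\big[(\Pi_{n_s+M^s}-\Pi_{n_s})F\big].$$
Fix $s$. The functions in brackets are $w$-orthogonal for distinct values of $n_s$. For each of them, $n_{s-1}$ takes at most $M$ values. Apply (A3) to each and sum the squares. This shows that the maximum over $n$ of the $s$th term has norm at most $C\|F\|$. Summing over $s$ proves the lemma. ∎

**Lemma A.2.** *Let $E_\lambda=\{z\in\mathbb T:\sup_n|\varphi_n(z)|\le\lambda\}$. For $N\ge2$,*
$$\Big\|\max_{n\le N}|\Pi_nF|\Big\|_{L^2(E_\lambda)}\le C\lambda\sqrt{\log N}\,\|F\|_w.$$

*Proof.* Let $\varphi_n^*=z^n\overline{\varphi_n}$ on $\mathbb T$. The Christoffel–Darboux formula [9] is
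$$K_n(z,\zeta)=\sum_{k\le n}\varphi_k(z)\overline{\varphi_k(\zeta)}=\frac{\varphi^*_{n+1}(z)\overline{\varphi^*_{n+1}(\zeta)}-\varphi_{n+1}(z)\overline{\varphi_{n+1}(\zeta)}}{1-z\bar\zeta}.$$
For $n\le N$ it gives $|K_n|\le\lambda^2\min\{N+1,\,2/|z-\zeta|\}$ on $E_\lambda\times E_\lambda$.

For a measurable choice $n(z)\le N$, define $A:L^2(w)\to L^2(E_\lambda)$ by $AF(z)=\Pi_{n(z)}F(z)$. The kernel of $AA^*$ is $K_{\min(n(z),n(\zeta))}(z,\zeta)$. Schur's test gives $\|AA^*\|\le C\lambda^2\log N$. ∎

*Proof of Theorem 1.* When no modulus is assumed, set $\mu\equiv1$ below and use only Lemma A.2.

(i) Put $N_k=2^{2^k}$ and $F_k=(\Pi_{N_{k+1}}-\Pi_{N_k})F$. Since $\log N_{k+1}=2\log N_k$ and $\mu(n)\log n$ is bounded below, the two lemmas give, for large $k$,
$$\Big\|\max_{N_k\le n\le N_{k+1}}|\Pi_nF-\Pi_{N_k}F|\Big\|_{L^2(E_\lambda)}\le C_\lambda W(N_k)\|F_k\|_w.$$
The right side is square-summable by (2). The maxima therefore tend to zero almost everywhere on each $E_\lambda$. By the Proposition, they do so almost everywhere on $\mathbb T$.

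It remains to treat the subsequence $\Pi_{N_k}F$. With $G_k=F-P_{N_{k+1}}F$,
$$\Pi_{N_k}F-P_{N_k}F=\Pi_{N_k}(P_{N_{k+1}}-P_{N_k})F+\Pi_{N_k}G_k.$$
The first terms on the right have square-summable norms. If $t$ is a trigonometric polynomial of degree at most $N_k$, then $P_{N_k}(tG_k)=0$. Approximating $w$ by such a $t$ gives
$$\|\Pi_{N_k}G_k\|\le C\|P_{N_k}(wG_k)\|\le C\mu(N_k)\|G_k\|.$$
Since $\mu(n)^2\le CW(n)^2/\log n$, it follows that
$$\|\Pi_{N_k}G_k\|^2\le C2^{-k}\sum_j|h_j|^2W(j)^2.$$
Hence $\Pi_{N_k}F-P_{N_k}F\to0$ almost everywhere. As $P_{N_k}F\to F$ almost everywhere, (i) follows.

(ii) The proof of (i) applies to any element of $H^2$ satisfying its summability condition. By (2), it applies to $\sum c_k\varphi_k/W(k)$, so this series converges almost everywhere. Kronecker's lemma then gives $\Pi_nF=o(W(n))$. ∎

## Appendix B: Almost everywhere boundedness of the polynomials

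The proof follows the scheme of Carleson [2], with a counting argument modelled on [14]. All constants in this appendix are absolute.

### 1. Transfer matrices

Let $|\gamma_k|<1$ for $k\in\mathbb Z$, with only finitely many $\gamma_k$ nonzero. Put $\mathcal E=-\sum\log(1-|\gamma_k|^2)$ and, for $m\le n$,
$$M_k(z)=\frac1{\sqrt{1-|\gamma_k|^2}}\begin{pmatrix}z&\gamma_k\\ \bar\gamma_kz&1\end{pmatrix},\qquad T_{m,n}=M_m\cdots M_{n-1}=\begin{pmatrix}*&b_{m,n}\\ c_{m,n}&a_{m,n}\end{pmatrix}.$$
We shall prove that
$$\Big|\Big\{z\in\mathbb T:\ \sup_{m\le n}|a_{m,n}(z)|>8\Big\}\Big|\le C\mathcal E. \tag{B1}$$

This implies the Proposition. Let $\alpha_k$ be the Verblunsky coefficients of $w$, which are square-summable by Szegő's theorem [9]. With $\gamma_k=-\alpha_k$, the Szegő recursion reads $(z\varphi_n,\varphi_n^*)=(z\varphi_m,\varphi_m^*)T_{m,n}$. We show below that every entry of $T_{m,n}$ is bounded by $|a_{m,n}|$. Apply (B1) to the coefficients with $m\le k<N$, let $N\to\infty$, and then let $m\to\infty$.

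In proving (B1) we may assume that $\mathcal E$ is small. Let $[u,v]=u_2\bar v_2-u_1\bar v_1$ and $|z|\le1$. For columns and rows respectively,
$$[M_kv,M_kv]=[v,v]+(1-|z|^2)|v_1|^2,$$
$$[vM_k,vM_k]\ge[v,v]+(1-|z|^2)|(vM_k)_1|^2.$$
On $\mathbb T$ the form is preserved. Starting from $(0,1)$, we get $|a|^2\ge1+|b|^2$ and $|a|^2\ge1+|c|^2$ for every $T_{m,n}$. The remaining entry has modulus $|a|$ on $\mathbb T$, hence at most $|a|$ inside. The function
$$L_{m,n}=\log|a_{m,n}|^2$$
is nonnegative and harmonic in the disc, and $L_{m,n}(0)=-\sum_{m\le k<n}\log(1-|\gamma_k|^2)$.

The second column of $T_{m,n}$ stabilizes as $n\to\infty$, and the second row as $m\to-\infty$. Define
$$f_n=\frac{b_{n,\infty}}{a_{n,\infty}},\qquad g_n=\frac{c_{-\infty,n}}{a_{-\infty,n}},\qquad\rho_n=f_n+\overline{g_n}.$$
The functions $f_n,g_n$ are analytic and bounded by $1$. With $t=1-|z|$ and $l<m$, iterating the two relations above yields
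$$\begin{aligned}|a_{l,\infty}|^2&\ge|a_{m,\infty}|^2(1-|f_m|^2)+t\sum_{l<k\le m}|f_k|^2,\\ |a_{-\infty,m}|^2&\ge|a_{-\infty,l}|^2(1-|g_l|^2)+t\sum_{l<k\le m}|g_k|^2.\end{aligned} \tag{B2}$$
Matrix multiplication gives $|a_{l,\infty}|\ge|a_{l,m}||a_{m,\infty}|(1-|f_m|)$ for $-\infty\le l\le m$. Using this twice, at any point of the disc,
$$|a_{-\infty,\infty}|\le2\ \text{ and }\ \sup_n|f_n|\le\tfrac12\quad\Longrightarrow\quad\sup_{m\le n}|a_{m,n}|\le8. \tag{B3}$$

Write $z=e^{2\pi i\xi}$ and identify $\mathbb T$ with $[0,1)$. For a dyadic interval $I$, let $Q_I=\bar I\times[|I|/2,|I|]$ in the $\xi$-plane. Let $Q_I^*$ be its closed $|I|/4$-neighbourhood, and $\xi_I$ the midpoint of its top edge.

Call $I$ *good* if the hypothesis of (B3) holds at $\xi_{I'}$ for all dyadic $I'$ with $I\subsetneq I'\subset[0,1)$. Call a point *tame* if it lies in $Q_I^*$ for a good $I$. By Harnack's inequality for $L_{m,n}$, all $T_{m,n}$ are uniformly bounded at tame points. For $I=[0,1)$ this uses $L_{m,n}(0)\le\mathcal E$. Also $|z|\ge c$ at tame points.

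Expanding the product of the matrices $M_k(z')=M_k(z)\big(1+\operatorname{diag}(z'/z-1,0)\big)$ gives
$$\|T_{m,n}(z')-T_{m,n}(z)\|\le C\big(e^{C(n-m)|z'-z|}-1\big)\qquad(z\text{ tame},\ z'\in\mathbb C). \tag{B4}$$

**Lemma B.1.** *If $z,z'$ are tame and $|n-m|(1-|z|)\le1$, then*
$$|\rho_n(z)|\le C|\rho_m(z)|+C|n-m|(1-|z|),$$
$$|f_n(z)-f_n(z')|\le C|f_m(z)-f_m(z')|+C|n-m||z-z'|.$$

*Proof.* We take $m\le n$ and derive identities that give the bounds in both directions. The matrix $T=T_{m,n}(z)$ has determinant $z^{n-m}$, so it has a bounded inverse. Put $u_n=(f_n,1)^\top$ and $v_n=(1,-g_n)^\top$. Then $Tu_n=\lambda u_m$ with $\lambda=a_{m,\infty}/a_{n,\infty}$. Also $Tv_n=\nu v_m$, because $(g_m,1)T$ is proportional to $(g_n,1)$. Both $|\lambda|$ and $|\nu|$ are comparable to $1$.

We have $[u_n,v_n]=-\rho_n$. Comparing $T$ with the form-preserving matrix $T_{m,n}(z/|z|)$ by (B4) gives
$$\lambda\bar\nu\rho_m=\rho_n+O((n-m)(1-|z|)).$$
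For the second bound we may assume $(n-m)|z-z'|\le1$. Taking the determinant of the columns $u_m(z),u_m(z')$ and using (B4) gives
$$\lambda(z)\lambda(z')\big(f_m(z)-f_m(z')\big)=z^{n-m}\big(f_n(z)-f_n(z')\big)+O((n-m)|z-z'|).\qquad∎$$

### 2. Counting large values

Put $s(I,n)=\max_{Q_I^*}|\rho_n|$.

**Lemma B.2.** *Let $0<\sigma\le1$ and $K=\lceil C_1\sigma^{-3}\rceil$, with $C_1$ large. Let $\mathcal R$ be a family of pairs $(I,n)$ with $I$ good and $s(I,n)>\sigma$. Suppose that any two distinct pairs with $I'\subset I$ satisfy $|n-n'|>12K/|I'|$. Then*
$$\sum_{\mathcal R}|I|\le C\sigma^{-9}\mathcal E.$$

*Proof.* We first use the classical embedding of the hyperbolic disc in Hilbert space. For $z\in\mathbb T$, each $T_{m,n}$ acts as an automorphism of the disc. Fix $l_0$ to the left of the support of $\gamma$. Put $p_n=b_{l_0,n}/a_{l_0,n}$, with $p_n=0$ for $n\le l_0$. Invariance of the pseudohyperbolic distance gives
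$$|a_{m,n}|^2=\frac{|1-\bar p_mp_n|^2}{(1-|p_m|^2)(1-|p_n|^2)}.$$
Thus the vectors $X_n=(p_n^j/\sqrt j)_{j\ge1}\in\ell^2$ satisfy $\|X_n-X_m\|^2=L_{m,n}$ on $\mathbb T$. In the real inner product, for $k\le l\le m\le n$,
$$\langle X_l-X_k,\,X_n-X_m\rangle=\log\Big|\frac{a_{k,n}a_{l,m}}{a_{k,m}a_{l,n}}\Big|. \tag{B5}$$
Multiplicativity of determinants gives
$$a_{k,n}a_{l,m}-a_{k,m}a_{l,n}=c_{k,l}\,z^{m-l}\,b_{m,n},$$
and $c_{k,l}(0)=0$. The ratio in (B5) is therefore zero-free in the closed disc and equals $1+O(z^{m-l+1})$. Hence (B5) has no Fourier modes $j$ with $|j|\le m-l$.

Next we attach a test function to each $P=(I,n)\in\mathcal R$. Choose $z_P\in Q_I^*$ with $|\rho_n(z_P)|>\sigma$, so that $t=1-|z_P|\asymp|I|$. At $z_P$, (B2) gives $t\sum_k(|f_k|^2+|g_k|^2)\le C$. We can therefore choose $l<n<m$ such that both $n-l$ and $m-n$ lie in $[K/|I|,\,2K/|I|]$, and $|g_l|^2,|f_m|^2\le C/K$.

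By Lemma B.1, $|\rho_k(z_P)|\ge c\sigma$ whenever $|k-n|\le c\sigma/t$. Thus $t\sum_{l<k\le m}(|f_k|^2+|g_k|^2)\ge c\sigma^3$ at $z_P$. Put $X=X_\infty$ and $X_P=X_m-X_l$. On $\mathbb T$,
$$2\langle X,X_P\rangle=(L_{l,\infty}-L_{m,\infty})+(L_{-\infty,m}-L_{-\infty,l}).$$
By (B2), the value of the right side at $z_P$ is at least $c\sigma^3-C/K\ge c\sigma^3/2$.

Let $\mathcal P$ be the Poisson kernel at $z_P$, and set
$$\psi_P(\zeta)=|I|\,\mathcal P(\zeta)\,\big|1-(z_P\bar\zeta)^{K/|I|}\big|^2.$$
This is a trigonometric polynomial of degree less than $K/|I|$. Its last factor is $1+O(e^{-cK})$, and $\int\mathcal P\|X\|\|X_P\|\le C$ by tameness. Hence
$$\int\psi_P\langle X,X_P\rangle\ge c\sigma^3|I|. \tag{B6}$$
By (B4), $\|X_P(\zeta)\|^2\le CK(1+\operatorname{dist}(\zeta,I)/|I|)$. Therefore
$$\psi_P\|X_P\|\le C\sqrt K\,\big(1+\operatorname{dist}(\zeta,I)/|I|\big)^{-3/2}.$$

Finally, fix $P$ and consider $P'=(I',n')\in\mathcal R$ with $|I'|\le|I|$. If $|n-n'|\ge6K/|I'|$, the integral $\int\psi_P\psi_{P'}\langle X_P,X_{P'}\rangle$ vanishes, by the spectral gap of (B5). Otherwise its modulus is at most
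$$CK|I'|\big(1+\operatorname{dist}(I,I')/|I|\big)^{-3/2}.$$
The separation hypothesis makes the intervals $I'$ of this second kind pairwise disjoint, so they contribute at most $CK|I|$ in total.

For a finite subfamily of total length $\Sigma$ we conclude that $\int\|\sum\psi_PX_P\|^2\le CK\Sigma$. Since $\int\|X\|^2=\mathcal E$, summing (B6) gives $c\sigma^3\Sigma\le\sqrt{CK\Sigma\mathcal E}$. ∎

### 3. Oscillation where the values are small

The interior gradient estimate for the harmonic function $\rho_n$ gives
$$s(I,n)\le\sigma\quad\Longrightarrow\quad f_n\text{ varies by at most }C_2\sigma\text{ on }Q_I. \tag{B7}$$
Note that $Q_I$ contains $\xi_I$, and also $\xi_{I'}$ for both children $I'$ of $I$.

**Lemma B.3.** *Fix $n$ and a dyadic interval $\tilde I$. Let $\mathcal T$ consist of the dyadic $I\subset\tilde I$ such that $s(I',n)\le\sigma$ for all dyadic $I'$ with $I\subset I'\subset\tilde I$. The intervals $I\in\mathcal T$ with $|f_n(\xi_I)-f_n(\xi_{\tilde I})|>\lambda$ cover a set of measure at most $Ce^{-c\lambda/\sigma}|\tilde I|$.*

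*Proof.* We may assume that $\mathcal T$ is nonempty, and truncate it at a finite depth. Put $A=f_n-f_n(\xi_{\tilde I})$ and $B=g_n-g_n(\xi_{\tilde I})$. Fix a large constant $M$. Descend from $\tilde I$, and stop at $J$ as soon as $J\notin\mathcal T$ or $|A(\xi_J)|>M\sigma$. The stopping intervals partition $\tilde I$.

Let $\Omega$ be the union of the boxes $Q_I$ passed before stopping. Its boundary consists of the top of $Q_{\tilde I}$, the tops of the $Q_J$, and vertical segments of total length $O(|\tilde I|)$. On $\Omega$ we have $|A|\le(M+C_2)\sigma$ and $|A+\bar B|\le2\sigma$. Thus
$$-AB=|A|^2+O(M\sigma^2).$$
By Cauchy's theorem, $\operatorname{Re}\oint_{\partial\Omega}AB\,d\xi=0$. The term $|A|^2$ contributes nothing on vertical segments, and is $O(\sigma^2)$ on the top of $Q_{\tilde I}$. Therefore
$$\sum_J\int_{\text{top of }Q_J}|A|^2\,dx\le CM\sigma^2|\tilde I|.$$
If $J\in\mathcal T$, then $|A|\ge(M-C_2)\sigma$ on $Q_J$. For large $M$, these $J$ have total length at most $|\tilde I|/2$. Repeat the argument inside each of them. Each generation halves the measure and changes $f_n$ by at most $(M+C_2)\sigma$. ∎

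### 4. Proof of (B1)

For $k\ge k_0$, let $\sigma_k=2^{-k}$, and let $K_k$ be the corresponding $K$. Proceeding from longer intervals to shorter ones, select a maximal family $\mathcal R_k$ as in Lemma B.2. By maximality, if $I$ is good and $s(I,n)>\sigma_k$, then some $(\tilde I,\tilde n)\in\mathcal R_k$ satisfies
$$I\subset\tilde I,\qquad|n-\tilde n|\le12K_k/|I|. \tag{B8}$$
Say that any pair $(I,n)$ is *captured at level $k$* if (B8) holds for some member of $\mathcal R_k$ with $24$ in place of $12$.

Let $E$ be the union of the following intervals:

- all $I$ with $|a_{-\infty,\infty}(\xi_I)|>2$;
- all intervals occurring in $\mathcal R_{k_0}$;
- for each $k>k_0$ and each $(\tilde I,\tilde n)\in\mathcal R_k$, the exceptional intervals of Lemma B.3 with $\sigma=2\sigma_k$ and $\lambda=\sqrt{\sigma_k}$.

The Hardy–Littlewood inequality for $L_{-\infty,\infty}$ and Lemmas B.2 and B.3 give
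$$|E|\le C\mathcal E\Big(1+2^{9k_0}+\sum_{k>k_0}2^{9k}e^{-c2^{k/2}}\Big)\le C(k_0)\,\mathcal E.$$

Let $x\notin E$, and let $I_j\ni x$ be the dyadic interval of length $2^{-j}$. Suppose that $I_d$ is good. We show that $|f_n(\xi_{I_d})|\le1/2$ for every $n$.

Fix $n$ and write $y_j=f_n(\xi_{I_j})$. Let $j_k$ be the first $j\le d$ at which $(I_j,n)$ is captured at some level in $[k_0,k]$, with $j_k=d$ if there is none. Then $j_k$ is nonincreasing and $j_{k_0}=d$. By (B7) and (B8),
$$|y_{j+1}-y_j|\le C_2\sigma_k\qquad(j<j_k). \tag{B9}$$
We claim that
$$|y_{j_{k-1}}-y_{j_k}|\le C\sqrt{\sigma_k}\qquad(k>k_0). \tag{B10}$$

Assume $j_k<j_{k-1}$. Then $(I_{j_k},n)$ is captured by some $(\tilde I,\tilde n)\in\mathcal R_k$. There is $j'$ with $j_k\le j'\le j_k+Ck$ and $|n-\tilde n||I_{j'}|\le\sigma_k$. Put $j''=j_{k-1}-1$. By (B9) at level $k-1$, the steps before $j'$ and the last step contribute $O(k\sigma_k)$ to (B10). It remains to bound $y_{j''}-y_{j'}$ when $j'<j''$.

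Every dyadic $I$ with $I_{j''}\subset I\subset\tilde I$ is good and satisfies $s(I,\tilde n)\le2\sigma_k$. Otherwise (B8) would apply to $(I,\tilde n)$ at level $k-1$. Since $|n-\tilde n||I_{j''}|\le1$, the pair $(I_{j''},n)$ would then be captured at that level, contrary to $j''<j_{k-1}$.

Hence $I_{j'}$ and $I_{j''}$ belong to the family $\mathcal T$ of $(\tilde I,\tilde n)$. As $x\notin E$, the values of $f_{\tilde n}$ at $\xi_{I_{j'}}$ and $\xi_{I_{j''}}$ differ by at most $2\sqrt{\sigma_k}$. Lemma B.1 then gives $|y_{j''}-y_{j'}|\le C\sqrt{\sigma_k}+C\sigma_k$. This proves (B10).

By (B9), $y_{j_k}\to y_0$ as $k\to\infty$. Also $|y_0|^2\le L_{n,\infty}(\xi_{I_0})\le C\mathcal E$. Summing (B10) gives
$$|y_d|\le C\sqrt{\mathcal E}+C2^{-k_0/2}\le\tfrac12$$
for a large absolute $k_0$ and small $\mathcal E$. Thus $I_{d+1}$ is good.

By induction, (B3) applies at every $\xi_{I_j}$. Letting $j\to\infty$ gives $|a_{m,n}|\le8$ at $x$ for all $m\le n$. This proves (B1) and the Proposition. ∎

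## Appendix C: Proof of Theorem 2

### 1. One family of ripples

**Lemma C.1.** *There are absolute constants $c_0,c,C>0$ with the following property. Let $w_0$ be a smooth, even, positive weight, and let $\Gamma\subset(0,\pi)$ be compact. For every sufficiently large $J$, with $N=5J^4$, there exist:*

- *a smooth real even function $U$ with $|U|\le2$ and $|\partial_uU|\le CN$;*
- *a polynomial $p$ with real coefficients and modes in $[J^4,N]$, all of whose partial sums are bounded by $C$ on $\mathbb T$.*

*For $0<\epsilon\le c_0/\sqrt{\log N}$, the projections for the weight $w=w_0(1+\epsilon U)$ satisfy*
$$\max_{J^4\le n\le N}|\Pi_np(e^{\pm iu})|\ge c\,\epsilon\log N-2\qquad(u\in\Gamma).$$

*Proof.* Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/3,2/3]$. Put $R=J^3$. For $1\le j\le J$ and $|u|\le\pi$, define
$$\chi_j(e^{iu})=\chi(J|u|/\pi-j+1),\qquad n_j=2R(J+j).$$
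The $\chi_j$ are even and have disjoint supports. Set
$$\Phi=\sum_j\chi_jz^{n_j},\qquad U=\Phi+\bar\Phi,$$
and let $p$ consist of the modes of $\Phi$ in $[J^4,N]$.

Call a quantity *negligible* if it is $O(J^{-A})$ for every $A$. Call a function $G$ *slow* if $\|\partial_u^sG\|_\infty\le C_sJ^{2s+B}$ for all $s\ge0$, with $B$ independent of $s$. The constants may depend on $w_0$, but not on $J$, $\epsilon$ or the indices. Products and Riesz projections of slow functions are slow. For slow $G$, integration by parts shows that $\sum_{|i|\ge R}|\hat G(i)|$ is negligible.

The $\chi_j$ are slow, so $\|p-\Phi\|_\infty$ is negligible. Up to a negligible error, a partial sum of $p$ consists of complete terms $\chi_jz^{n_j}$ and part of one further term. The complete terms have disjoint supports, and $\sum_i|\hat\chi_j(i)|\le C$ by scaling. This proves the bound on partial sums. The bounds on $U$ are immediate.

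*Solution of the truncated system.* Fix $1\le k\le J$, and put
$$n=n_k+R,\qquad X=\sum_{j\le k}\chi_j^2,\qquad Y=\sum_{j>k}\chi_j^2.$$
Let $D_0$ and $D$ be the outer functions, positive at $0$, with $|D_0|^2=w_0$ and $|D|^2=1-\epsilon^2X$. We have $\|\partial_u^s\log D\|_\infty\le C_sJ^{s+1}$ and $|D|\asymp1$, so $D^{\pm1}$ are slow. Define
$$v=\frac{\epsilon}{D_0D}\,P_+(D_0DY),\qquad\Psi=v+(1-\epsilon v)\sum_{j\le k}\chi_jz^{n_j}. \tag{C1}$$
The function $v$ is slow and analytic, so $\Psi-P_n\Psi$ is uniformly negligible.

Since the supports are disjoint, direct multiplication gives
$$w(\Phi-\Psi)=w_0\big(\epsilon Y-|D|^2v\big)+\sum_\nu G_\nu z^\nu,$$
with slow functions $G_\nu$. The terms with $\nu=n_j$, $j\le k$, cancel. The remaining exponents are $-n_j$ and $2n_j$ for all $j$, and $n_j$ for $j>k$. Each is at distance at least $R$ from $[0,n]$.

Because $|D|=1$ on the support of $Y$, the first term on the right equals
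$$\epsilon\,\overline{D_0D}\,(1-P_+)(D_0DY),$$
which has only negative modes. It follows that $P_n[w(p-P_n\Psi)]$ has negligible norm.

The Toeplitz matrices of $w$ have uniformly bounded inverses. Moreover, $\|q\|_\infty\le\sqrt{n+1}\,\|q\|$ for polynomials of degree at most $n$. Therefore
$$\|\Pi_np-\Psi\|_\infty\ \text{ is negligible.} \tag{C2}$$

*Height of the peak.* The function $\log|D|$ is $O(\epsilon^2)$ and has Lipschitz constant $O(\epsilon^2J)$. Splitting the integral for its conjugate function at distance $1/J$ gives $|\arg D|\le C\epsilon^2\log J$. For small $c_0$ we thus have $\operatorname{Re}D\ge1/2$ on the support of $Y$.

Given $u\in\Gamma$, choose $k$ with $(k-2)\pi/J\le u\le(k-1)\pi/J$. Then $e^{iu}$ lies outside the support of $Y$, and
$$\begin{aligned}P_+(D_0DY)(e^{iu})&=\int_{-\pi}^{\pi}\frac{(D_0DY)(e^{it})}{1-e^{i(u-t)}}\,\frac{dt}{2\pi}\\ &=\frac{D_0(e^{iu})}{2\pi i}\int_{k\pi/J}^{\pi}\frac{(DY)(e^{it})}{t-u}\,dt+O_{w_0,\Gamma}(1).\end{aligned}$$
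Here we used the smoothness of $D_0$, and the positive distance between $e^{i\Gamma}$ and the lower semicircle. The real part of the last integral is at least
$$\sum_{k<j\le J}\frac1{6(j-k+2)}\ge\frac16\log J-O_\Gamma(1).$$
By (C1), $|v(e^{iu})|\ge c\epsilon\log J$ for large $J$. Now $|\Psi|\ge(1-\epsilon)|v|-1$, and (C2) proves the claim at $e^{iu}$. The claim at $e^{-iu}$ follows because $\Pi_np$ has real coefficients. ∎

### 2. Assembly

Start from $w_0=1$. At stage $l\ge1$, apply Lemma C.1 to $w_{l-1}$ and $\Gamma_l=[1/l,\pi-1/l]$, with an integer $J_l$ chosen below. This gives $N_l$, $U_l$ and $p_l$. Write $W_l=W(N_l)$ and $V_l=V(N_l)$, and set
$$\epsilon_l=\frac{c_0W_l}{\log N_l},\qquad w_l=w_{l-1}(1+\epsilon_lU_l).$$
By (3), $\epsilon_l=c_0\min\{\mu(N_l),(\log N_l)^{-1/2}\}$, so the lemma applies. Define $w=\lim w_l$ and $F=\sum_l\delta_lp_l$, where
$$\delta_l=(V_lW_l)^{-1/2}\ \text{ for (i)},\qquad\delta_l=(V_l/W_l)^{1/2}\ \text{ for (ii)}.$$

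As $J_l\to\infty$, the numbers $\epsilon_l$, $V_l/W_l$ and both choices of $\delta_l$ tend to zero. For fixed $n$, the polynomial $\Pi_nF$ depends continuously on $(w,F)$ in the uniform norm. We can therefore choose the $J_l$ successively so that the following hold for both filters.

1. $J_l^4>N_{l-1}$, $\mu(N_l)\le\mu(N_{l-1})/2$, and $N_l/\log N_l$ at least doubles at each stage.
2. $\delta_l\le2^{-l}$ and $V_l/W_l\le2^{-l}$, and $\sum\epsilon_l$ is small enough that $|w-1|<\min\{\eta,1/2\}$.
3. For each $l$, all later stages together change $\Pi_nF$ by at most $1$ on $\mathbb T$, for every $n\le N_l$.

To check the modulus, let $|u-v|\le1/n$. The values of $\log w$ at $e^{iu}$ and $e^{iv}$ differ by at most
$$C\sum_l\mu(N_l)\min\{1,N_l/n\}.$$
The terms with $N_l\ge n$ sum to at most $2\mu(n)$. For $N_l<n$, regularity gives
$$\mu(N_l)\frac{N_l}n\le\mu(n)\,\frac{N_l/\log N_l}{n/\log n},$$
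and these terms also sum to at most $2\mu(n)$. Thus $w$ has modulus $\mu$.

The $p_l$ occupy successive disjoint ranges of modes and have uniformly bounded partial sums. Hence the Taylor series of $F$ converges uniformly. For the first filter,
$$\sum_k|h_k|^2V(k)^2\le C\sum_l\delta_l^2V_l^2=C\sum_lV_l/W_l<\infty.$$

Finally, let $\omega\ne0$ be real. The corresponding $|u|$ lies in $\Gamma_l$ for all large $l$. For $n\ge J_l^4$, the projection $\Pi_n$ reproduces the polynomial $\sum_{i<l}\delta_ip_i$, which is uniformly bounded. Lemma C.1 and property 3 give
$$\max_{J_l^4\le n\le N_l}|\Pi_nF(e^{iu})|\ge c\,\delta_lW_l-C.$$
For the first filter, $\delta_lW_l=(W_l/V_l)^{1/2}\to\infty$. For the second, $\delta_lW_l/V_l=(W_l/V_l)^{1/2}\to\infty$, and $V(n)\le V_l$ in this range. By (1), both assertions of Theorem 2 follow. ∎
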